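\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{argmax}

\title{Sharp Regret Rates for Contextual Causal Bayesian Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the optimal growth of the regret in contextual causal Bayesian optimisation under Mat\'ern priors of any smoothness $\nu>1$. For $m$ policy scopes, each with $d$ intervenable and $p$ contextual variables, the known bound after $T$ rounds is of order $m^{\nu/(2\nu+d+p)}T^{(\nu+d+p)/(2\nu+d+p)}$. We give an algorithm whose expected regret is of order
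\[
m+T^{(s+p)/(2s+p)},\qquad s=\max\{\nu,\,2\nu-2\},
\]
together with an instance-dependent high-probability bound. The exponent no longer involves $d$, and the number of scopes enters additively. We prove that no algorithm achieves a smaller exponent. For general kernels, the same algorithm retains the existing information-gain guarantees.
\end{abstract}

\section{Introduction}

Bayesian optimisation (BO) maximises an unknown function from noisy evaluations, usually under a Gaussian process (GP) prior. Causal BO \cite{aglietti} adds the choice of which variables to intervene on, and contextual BO \cite{krause} lets the intervention depend on observed covariates. Arsenyan, Grosnit, Bou-Ammar and Dalalyan \cite{source} combined the two. Their algorithm, CoCa-BO, runs a bandit over $m$ policy scopes and a contextual upper confidence bound (UCB) routine inside each scope. Their main theorem bounds the regret by $\sqrt{mT\bar\gamma_T}$ up to logarithms, where $\bar\gamma_T$ is the maximum information gain averaged over scopes. It also contains an instance-dependent variant.

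For one scope without contexts, information-gain bounds are now known to be loose. The queries gather around a single point, and the regret is about $\sqrt T$ for Mat\'ern priors with $\nu>2$ \cite{iwazaki,takeno,zheng}. With contexts, the agent has to learn a whole map from contexts to actions. This map can jump, and the curvature at the optimum varies with the context. To our knowledge the correct rate was unknown in this case, even for $m=1$.

Our contributions are the following.
\begin{itemize}
\item We propose Contrast-UCB, which explores according to the uncertainty of \emph{differences} of rewards. Under Mat\'ern priors it improves the bound of \cite{source} polynomially in both $T$ and $m$ (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for all algorithms. It holds with probability tending to one on the event that the optimal policy does not take only vertex values (Theorem~\ref{th:lower}).
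\item We show that the exponent of CoCa-BO itself is also free of $d$, and that it is optimal when $\nu\le2$ (Proposition~\ref{pr:coca}).
\end{itemize}

\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$. On Euclidean spaces, $\|\cdot\|$ is the sup-norm and $|\cdot|$ is the Euclidean norm. A point $z=(x,c)$ consists of an action $x$ and a context $c$, and $\partial_j=\partial/\partial x_j$. For a multi-index $\kappa$, the derivative $\partial^\kappa$ has order $|\kappa|$. For a vector $v$ of a Hilbert space, $v\otimes v$ is the operator $u\mapsto\langle v,u\rangle v$.

\section{Background}

\paragraph{Preliminaries}
A mixed policy scope lists variables to intervene on and the variables that the interventions may depend on. The causal graph determines the finitely many scopes that can be optimal \cite{lee}. We work in the model to which \cite[Section~4]{source} reduces the choice among these scopes.

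Scope $i\in[m]$ has an action set $\mathfrak X_i\subset\R^{d_i}$, a context set $\mathfrak C_i\subset\R^{p_i}$, an unknown context law $P_i$ and a random reward function $f_i$. We put $D_i=d_i+p_i$ and allow $p_i=0$. In round $t$, the agent picks a scope $i_t$, sees a fresh context $c_t\sim P_{i_t}$, picks $x_t\in\mathfrak X_{i_t}$ and receives
\[
y_t=f_{i_t}(x_t,c_t)+\varepsilon_t .
\]
The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Define
\[
f_i^*(c)=\max_x f_i(x,c),\qquad f_i^\circ(x,c)=f_i^*(c)-f_i(x,c),\qquad \mu_i=\int f_i^*\,\mathrm dP_i ,
\]
and $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, $I^*=\{i:\Delta_i=0\}$, $\|\boldsymbol\Delta\|_1=\sum_i\Delta_i$. Let $\boldsymbol f=(f_1,\dots,f_m)$, and let $\mathcal D^{t-1}$ be the history before round $t$. The regret is
\[
R_T=\sum_{t=1}^T\big\{\mu^*-\E[f_{i_t}(x_t,c_t)\mid\boldsymbol f,\mathcal D^{t-1}]\big\}.
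\]

\paragraph{Information gain}
For the kernel $k_i$ of $f_i$, let $\gamma_i(n)$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}K)$ over Gram matrices $K$ of $n$ points. Put $\gamma_T=\max_i\gamma_i(T)$, and let $\bar\gamma_T$ be the maximum of $\frac1m\sum_i\gamma_i(n_i)$ subject to $\sum_in_i=T$. For a Mat\'ern-$\nu$ kernel in dimension $D$, the information gain is at most $n^{D/(2\nu+D)}$ up to logarithms \cite{vakili}.

\paragraph{Example of the slack in information-gain bounds}
The following calculation is only motivation. At resolution $h$, the information gain charges all $h^{-d-p}$ cells of the domain, although only about $h^{-p}$ cells meet the graph of the optimal policy. It also charges the error $h^\nu$ in the \emph{level} of $f$, which has no effect on the choice of action. What matters is the error $h^{\nu-1}$ in the \emph{slope}. Near a nondegenerate maximum this error costs $h^{2\nu-2}$, which is smaller than $h^\nu$ when $\nu>2$.

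The aspirin--statin problem of \cite{source} has $d=p=2$. With these dimensions and $\nu=5/2$, the known exponent is $13/18$. Counting only the relevant cells lowers it to $9/14$, and discarding the level lowers it to the optimal value $5/8$.

\section{Proposed algorithm}

\paragraph{High-level description}
Contrast-UCB has the two-level architecture of CoCa-BO, with one exact GP posterior per scope and one observation per round. Both the action rule and the scope index are different. Given $\delta\in(0,1/2)$ and a constant $\mathsf A$, it uses
\begin{equation}\label{eq:beta}
\beta_i(n)=\mathsf A D_i\log(\mathsf A mD_in/\delta),
\end{equation}
which has the order of the smallest tuning allowed in \cite[Theorem~1]{source}. Ties are broken by a fixed measurable rule.

\paragraph{Contextual Bayesian optimisation policy}
Suppose that scope $i$ is played for the $n$-th time and shows context $c$. Let $M(x)$ be the current posterior mean of $f_i(x,c)$. Let $\sd(x,x')$ be the posterior standard deviation of $f_i(x,c)-f_i(x',c)$. Compute a leader, a challenger and a width:
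\begin{gather*}
a_{i,n}\in\argmax_x M(x),\qquad
b_{i,n}\in\argmax_x\big\{M(x)+\sqrt{\beta_i(n)}\,\sd(x,a_{i,n})\big\},\\
w_{i,n}=\sqrt{\beta_i(n)}\,\sd(b_{i,n},a_{i,n}).
\end{gather*}
Play $a_{i,n}$ or $b_{i,n}$ according to a fair coin, observe the reward $y_{i,n}$, and update the posterior.

\paragraph{Scope selection}
The first $m$ rounds play each scope once. Every later round plays a scope with the largest index. A scope that has been played $n$ times has index
\[
U_i(n)=\frac1n\sum_{\ell=1}^n(y_{i,\ell}+2w_{i,\ell})+\frac{\beta_i(n)}{\sqrt n}.
\]
CoCa-BO averages UCB values instead, and these contain the posterior uncertainty about the level of $f_i$. Averaging the observed rewards avoids that term.

\section{Regret Bounds for Contrast-UCB}

The first assumption collects those of \cite{source}, after rescaling. The second specialises to the priors for which we obtain sharp rates.

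\begin{assumption}[Smooth and bounded priors]\label{as:general}
The sets $\mathfrak X_i\subset[0,1]^{d_i}$ and $\mathfrak C_i\subset[0,1]^{p_i}$ are convex and compact, and $d_i\ge1$. The $f_i$ are independent centred GPs with known kernels satisfying $k_i(z,z)\le1$. There are $\varphi,\psi\ge1$ such that, for all $i$ and $\delta'\in(0,1)$,
\[
\PP\Big(\sup_z\|\nabla f_i(z)\|>\varphi\sqrt{\log(D_i\psi/\delta')}\Big)\le\delta'.
\]
\end{assumption}

\begin{assumption}[Mat\'ern-type priors]\label{as:matern}
We have $\mathfrak X_i\times\mathfrak C_i=[0,1]^{D_i}$. The kernel $k_i$ is stationary, and its spectral density $S_i$ satisfies
\[
\varkappa^{-1}\le S_i(\omega)\,(1+|\omega|^2)^{\nu_i+D_i/2}\le\varkappa\qquad(\omega\in\R^{D_i})
\]
for some $\nu_i>1$ and $\varkappa\ge1$.
\end{assumption}

Mat\'ern paths are differentiable exactly when $\nu>1$, and then the gradient condition holds by Lemma~\ref{lem:matern}(c). So we cover every Mat\'ern kernel to which the theorem of \cite{source} applies. Set
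\[
s_i=\max\{\nu_i,2\nu_i-2\},\qquad \alpha_i=\frac{s_i+p_i}{2s_i+p_i},\qquad \theta_i=\min\{\nu_i,2\}-1 .
\]
Under these assumptions there is almost surely a unique optimal scope $i^*$ (Lemma~\ref{lem:shift}). Let $q_i=\PP(i^*=i)$, so that $\sum_iq_i=1$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:general} and \ref{as:matern} hold, and let $\mathsf A\ge\mathsf A_0(\sigma,\varphi,\psi)$. Put $D=\max_iD_i$ and $L=\log(emT/\delta)$. There is a constant $C$, depending only on $\sigma,\mathsf A,\varkappa$ and the set of distinct triples $(\nu_i,d_i,p_i)$, such that Contrast-UCB has the following properties for all context laws.
\begin{enumerate}
\item[(a)] If it is run with $\delta=1/(4T^2)$, then
\[
\E[R_T]\le CL^{3D+4}\Big(m+\sum_{i=1}^mq_iT^{\alpha_i}\Big).
\]
\item[(b)] For any $\delta\in(0,1/2)$, with probability at least $1-2\delta$, simultaneously for all $T$,
\[
R_T\le C\Big\{\frac{L^{3D+6}}{\delta}\,T^{\alpha_{i^*}}
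+L\sum_{i\ne i^*}\Big(\frac L{\Delta_i}\Big)^{1+D_i/\nu_i}+mL\Big\}+\|\boldsymbol\Delta\|_1 .
\]
\end{enumerate}
\end{theorem}

Let $\mathcal I_i$ be the event that $i^*=i$ and that, for a set of contexts $c$ of positive $P_i$-measure, no vertex of $[0,1]^{d_i}$ maximises $f_i(\cdot,c)$. We exclude vertices because the location of a vertex maximum is typically insensitive to small errors in the slope.

\begin{theorem}\label{th:lower}
Fix a model satisfying Assumptions~\ref{as:general} and \ref{as:matern}. Let $i$ be a scope such that $p_i=0$ or $P_i$ has a bounded density. Then $\PP(\mathcal I_i)>0$ and
\[
\lim_{T\to\infty}\ \sup\ \PP\Big(\mathcal I_i\cap\Big\{R_T\le\frac{T^{\alpha_i}}{(\log T)^{6+4/\theta_i}}\Big\}\Big)=0 .
\]
The supremum is over all algorithms, including randomised ones that know $T$ and the context laws.
\end{theorem}

When the context densities are bounded, the two theorems show that the smallest achievable expected regret is $T^{\max_i\alpha_i}$ up to logarithms. They also identify the rate instance by instance: on $\mathcal I_i$ it is $T^{\alpha_i}$, however complex the other scopes are. For scopes with common parameters and $T\ge m$, the bounds compare as follows, with logarithms omitted.
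\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
CoCa-BO, \cite[Theorem~1]{source} & $m^{\nu/(2\nu+d+p)}\,T^{(\nu+d+p)/(2\nu+d+p)}$\\
CoCa-BO, Proposition~\ref{pr:coca} & $m+T^{(\nu+p)/(2\nu+p)}$\\
Contrast-UCB, Theorem~\ref{th:upper} & $m+T^{(s+p)/(2s+p)}$\\
Lower bound for fixed $m$, Theorem~\ref{th:lower} & $T^{(s+p)/(2s+p)}$
\end{tabular}
\end{center}
The exponent of $T$ is strictly smaller than that of \cite{source} for all $\nu>1$, $d\ge1$ and $p\ge0$. The additive term $m$ cannot be replaced by a smaller power of $m$ (Proposition~\ref{pr:m}).

Part (b) depends on $1/\delta$ polynomially, whereas the bounds of \cite{source} depend on it logarithmically. However, the same run of Contrast-UCB also satisfies information-gain bounds with logarithmic dependence, and these need only Assumption~\ref{as:general} (Proposition~\ref{pr:general}).

\section{Related Work}

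The closest work is \cite{source}, from which we take the model, the regret and the two-level design. Its analysis extends the information-gain arguments of Srinivas et al.\ \cite{srinivas} and of Krause and Ong \cite{krause}. The resulting Mat\'ern exponent is unimprovable over a ball of the reproducing kernel Hilbert space (RKHS) \cite{sbc}. Our results concern functions drawn from the prior.

Localisation under the prior has been studied mainly for one scope without contexts. Scarlett \cite{scarlett} obtained nearly tight bounds in dimension one. Iwazaki \cite{iwazaki}, and then Takeno and Iwazaki \cite{takeno} for all $\nu>2$, proved high-probability bounds of order $\sqrt T$ up to logarithms. Zheng \cite{zheng} proved the expected bound $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$ by bounding the expected number of cells containing near-optimal points. Lemma~\ref{lem:cells} is a count of this kind that also handles contexts, competing scopes and $1<\nu\le2$. Zheng further reports a result of Ota on the diameter of near-maximiser sets, which is related to Lemma~\ref{lem:diam}. For $m=1$, $p=0$ and $\nu>2$, Zheng's logarithmic factors are better than ours. Lower bounds in probability are listed as open in \cite{iwazaki,takeno}, and Theorem~\ref{th:lower} supplies one.

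Counting near-optimal cells is also the basis of zooming methods \cite{slivkins,shekhar}. Exponents free of the action dimension are known for contextual bandits whose rewards are concave in the action \cite{li,akhavan}. GP paths need not be concave or unimodal. For $p=1$ and $\nu\ge2$, our exponent is $(2\nu-1)/(4\nu-3)$, which also appears in the work of Fan et al.\ \cite{fan} on unimodal semiparametric pricing.

Several of our ingredients are borrowed. Randomising between a leader and a challenger comes from top-two sampling \cite{russo}. Randomising to cancel a nuisance level is action centring \cite{greenewald}, and differences were used for this purpose in kernel bandits by Kirschner and Krause \cite{kirschner}. Adding a regret bound to an empirical mean is familiar from bandit model selection \cite{abbasi}. Our operator inequality follows Ahlswede and Winter \cite{aw}, with the dimension-free device of \cite{hsu}. The perturbation arguments are in the spirit of \cite{kim,chatterjee}. The principle behind the lower bound, that small regret limits the information about a slope, appears in dynamic pricing \cite{keskin}.

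\section{Conclusion}

Under Mat\'ern priors, the regret exponent of contextual causal BO is determined by the smoothness and the context dimension of the optimal scope, with a change of regime at $\nu=2$. Intervenable variables affect only constants and logarithmic factors. We have not optimised these, they may be large in high dimension, and we make no empirical claims. The sharp logarithmic factors and the best dependence on $\delta$ remain open. So does the question of whether CoCa-BO attains the optimal exponent when $\nu>2$ and $p\ge1$.

\appendix
\section{Main theoretical results}

\subsection{Description of the setting}

Give each scope its own infinite sequences of independent contexts, noise variables and coins, used in order whenever the scope is played. This leaves the law of the interaction unchanged. It also defines the $n$-th play of a scope for every $n$, whether or not the scope selection ever reaches it.

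When a single scope is discussed, we drop the index $i$; in particular $D$ then means $D_i$. The $n$-th query of the scope is $z_n=(x_n,c_n)$. Let $\bar f_n\le\mu_i$ be the conditional mean of $f(z_n)$ given $\boldsymbol f$ and the earlier plays of the scope. Then $R_T$ is the sum of $\mu^*-\bar f_{i,n}$ over the plays made by time $T$.

Let $\HH$ be the RKHS of $k$, let $\phi(z)=k(z,\cdot)$, and put
\[
A_n=\sigma^2\mathbf I+\sum_{\ell\le n}\phi(z_\ell)\otimes\phi(z_\ell),\qquad
v_n=\phi(b_n,c_n)-\phi(a_n,c_n),\qquad
V(n)=2\sum_{\ell\le n}w_\ell+2\beta(n)\sqrt n .
\]
The posterior covariance after $n$ plays is $\sigma^2\langle\phi(z),A_n^{-1}\phi(z')\rangle$. In particular,
\begin{equation}\label{eq:w}
w_n^2=\beta(n)\,\sigma^2\langle v_n,A_{n-1}^{-1}v_n\rangle\le4\beta(n).
\end{equation}

\subsection{Proof of the main result}

The first two lemmas reduce the regret to the quantities $V_i$. They use only Assumption~\ref{as:general}, and $C_\sigma$ denotes constants depending only on $\sigma$.

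\begin{lemma}\label{lem:event}
If $\mathsf A\ge\mathsf A_0(\sigma,\varphi,\psi)$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every scope and every $n\ge1$:
\begin{enumerate}
\item[(i)] $\max f-\min f\le\beta(1)$;
\item[(ii)] $f^\circ(a_n,c_n)$ and $f^\circ(b_n,c_n)$ are at most $2w_n+n^{-2}$;
\item[(iii)] the sums over $\ell\le n$ of $\varepsilon_\ell$, of $f^*(c_\ell)-\mu_i$ and of $f(z_\ell)-\bar f_\ell$ are each at most $\beta(n)\sqrt n/4$ in absolute value;
\item[(iv)] $V(n)\le C_\sigma\sqrt n\,\big(\sqrt{\beta(n)\gamma(n)}+\beta(n)\big)$;
\item[(v)] $\mathbf I+\sum_{\ell\le n}v_\ell\otimes v_\ell\preceq C_\sigma\beta(n)A_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each scope we discard seven events, each of probability at most $\delta/(8m)$. We take $\mathsf A_0$ large enough for the comparisons with $\beta(n)$ below, and so that $\beta(1)\ge4$.

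(i) Discard the event $\sup\|\nabla f\|>\Lambda:=\varphi\sqrt{\log(8mD\psi/\delta)}$. The oscillation of $f$ is then at most $D\Lambda\le\beta(1)$.

(ii) Take a deterministic sup-norm net $\mathcal N_n$ of $\mathfrak X$ with radius $(d\Lambda n^2)^{-1}$ and at most $\lceil d\Lambda n^2\rceil^d$ points. Given the earlier plays and $c_n$, the points $a_n,b_n$ are fixed and $f$ has its posterior law. We suppress $c_n$ from the notation. Except with probability $(|\mathcal N_n|+1)e^{-\beta(n)/2}\le\delta/(16mn^2)$, we have
\begin{align*}
f(x)-f(a_n)&\le M(x)-M(a_n)+\sqrt{\beta(n)}\sd(x,a_n)\quad\text{for all }x\in\mathcal N_n,\\
f(a_n)-f(b_n)&\le M(a_n)-M(b_n)+w_n .
\end{align*}
The first line, the definition of $b_n$ and the gradient bound give
\[
f^\circ(a_n)\le M(b_n)-M(a_n)+w_n+n^{-2}.
\]
This is at most $w_n+n^{-2}$. Adding the second line to the last display gives the bound for $b_n$.

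(iii) Condition on an $f$ satisfying the gradient bound. The first sum is Gaussian, and the other two are martingales with increments bounded by $D\Lambda$. By the Gaussian and Azuma--Hoeffding tail bounds, each exceeds $(\sigma\vee D\Lambda)\sqrt{2n\log(32mn^2/\delta)}$ in absolute value with probability at most $\delta/(16mn^2)$. This threshold is at most $\beta(n)\sqrt n/4$.

(iv) Let $\xi_\ell\in[0,1]$ be the posterior variance at $z_\ell$ before the $\ell$-th observation. Let $\bar\xi_\ell$ be its average over the $\ell$-th coin. Then $w_\ell^2\le4\beta(\ell)\bar\xi_\ell$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{\ell\le n}(\bar\xi_\ell/2-\xi_\ell)$ is a supermartingale. By Ville's inequality, except with probability $\delta/(8m)$,
\[
\sum_{\ell\le n}\bar\xi_\ell\le2\sum_{\ell\le n}\xi_\ell+2\log(8m/\delta)\quad\text{for all }n .
\]
The Gram matrix $K$ of the queries satisfies $\log\det(\mathbf I+\sigma^{-2}K)=\sum_{\ell\le n}\log(1+\sigma^{-2}\xi_\ell)$ \cite[Lemma~5.3]{srinivas}. Hence $\sum_{\ell\le n}\xi_\ell\le C_\sigma\gamma(n)$, and Cauchy--Schwarz gives (iv).

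(v) Let $X_\ell=\phi(z_\ell)\otimes\phi(z_\ell)$, and let $\bar X_\ell$ be its average over the $\ell$-th coin. Then $0\preceq X_\ell\preceq\mathbf I$ and $\bar X_\ell\succeq\frac14v_\ell\otimes v_\ell$. Put
\[
\Sigma_n=\sum_{\ell\le n}(\bar X_\ell/2-X_\ell),\qquad \Sigma'=\Sigma_{n-1}+\bar X_n/2 .
\]
Given everything before the $n$-th coin, these operators act on a fixed finite-dimensional space. On that space,
\[
\E_{\rm coin}\tr e^{\Sigma'-X_n}\le\tr\big(e^{\Sigma'}\E_{\rm coin}e^{-X_n}\big)\le\tr\big(e^{\Sigma'}(\mathbf I-\bar X_n/2)\big)\le\tr e^{\Sigma_{n-1}} .
\]
The first step is the Golden--Thompson inequality. The last is the tangent inequality at $\Sigma'$ for the convex function $\tr\exp$. Therefore $\E\tr(e^{\Sigma_n}-\mathbf I)\le0$. As $\tr\Sigma_n\ge-n$, we obtain $\E\tr(e^{\Sigma_n}-\mathbf I-\Sigma_n)\le n$.

The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Markov's inequality gives
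\[
\PP\big(\lambda_{\max}(\Sigma_n)\ge\beta(n)\big)\le2ne^{-\beta(n)}\le\delta/(16mn^2).
\]
Outside these events, $\frac18\sum_{\ell\le n}v_\ell\otimes v_\ell\preceq\sum_{\ell\le n}X_\ell+\beta(n)\mathbf I$, which implies (v).
\end{proof}

\begin{lemma}\label{lem:scope}
Let $n_i$ be the number of plays of scope $i$ by time $T$, minus one, with $n_i=0$ for an unplayed scope. Put $\bar\beta_T=\max_i\beta_i(T)$. On $\mathcal E$, for all $T$ and $i$,
\[
n_i\Delta_i\le V_i(n_i),\qquad R_T\le\sum_{j=1}^mV_j(n_j)+\bar\beta_T\min\{m,T\}+\|\boldsymbol\Delta\|_1 .
\]
\end{lemma}

\begin{proof}
By (ii) and (iii), every scope satisfies
\[
nU_i(n)\ge\sum_{\ell\le n}\big(f^*(c_\ell)+\varepsilon_\ell\big)-2+\beta(n)\sqrt n\ge n\mu_i,
\qquad nU_i(n)\le\sum_{\ell\le n}\bar f_\ell+V_i(n).
\]
If $n_i\ge1$, scope $i$ had the largest index when it was last chosen, so $U_i(n_i)\ge\mu^*$. Hence
\[
n_i\Delta_i\le\sum_{\ell\le n_i}(\mu^*-\bar f_\ell)\le V_i(n_i).
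\]
By (i), the last play of each played scope costs at most $\Delta_i+\beta_i(1)$.
\end{proof}

For the rest of this appendix section, Assumption~\ref{as:matern} also holds. We regard $f$ as a stationary field on $\R^D$ and take $\HH$ to be its RKHS, so that $\|u\|_\HH^2$ is a constant multiple of $\int|\hat u|^2/S$. The constants $C,\mathsf c>0$, and those implicit in $\lesssim$, have the dependence stated in Theorem~\ref{th:upper}. Fix $k_0=\lceil\nu+D/2\rceil$. Fix also a smooth $\chi:\R^D\to[0,1]$ with $\chi(z)=1$ for $\|z\|\le1$ and $\chi(z)=0$ for $\|z\|\ge2$.

\begin{lemma}\label{lem:matern}
Let $z_0\in\R^D$ and $0<h\le1$.
\begin{enumerate}
\item[(a)] Suppose that $F$ is smooth, is supported in $[-2,2]^D$, and has all derivatives of order at most $k_0$ bounded by $B$. Then $\|F((\cdot-z_0)/h)\|_\HH\lesssim Bh^{-\nu}$.
\item[(b)] There is a polynomial map $\phi_0:\R^D\to\HH$ of degree less than $k_0$ such that $\|\partial^\kappa(\phi-\phi_0)(z)\|_\HH\lesssim h^{\nu-|\kappa|}$ whenever $|\kappa|\le1$ and $\|z-z_0\|\le2h$.
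\item[(c)] Let $\Gamma$ be the smallest number such that, on $[0,1]^D$, we have $\|\nabla f\|\le\Gamma$ and
\[
\|\nabla f(z)-\nabla f(z')\|\le\Gamma r^\theta\log(e/r),\qquad r=\|z-z'\|>0 .
\]
Then $\PP(\Gamma>y)\lesssim e^{-\mathsf cy^2}$ for $y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After a change of variables, the squared norm is at most a constant times
\[
h^D\int(1+|\omega|^2/h^2)^{\nu+D/2}|\hat F(\omega)|^2\,\mathrm d\omega\lesssim h^{-2\nu}B^2 .
\]

(b) Identify $\HH$ with the Hermitian-symmetric functions in $L^2(S)$, so that $\phi(z)$ becomes $e^{\mathrm i\omega\cdot z}$. Take
\[
\phi_0(z)(\omega)=\1\{|\omega|\le1/h\}\,e^{\mathrm i\omega\cdot z_0}\sum_{l<k_0}\frac{(\mathrm i\omega\cdot(z-z_0))^l}{l!}.
\]
Taylor's theorem bounds $|\partial^\kappa(\phi-\phi_0)(z)(\omega)|$ by $C|\omega|^{|\kappa|}\min\{1,h|\omega|\}^{k_0-|\kappa|}$. Since $|\kappa|<\nu<k_0$, the integral of its square against $S$ is $\lesssim h^{2\nu-2|\kappa|}$.

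(c) We have
\[
\E\|\nabla f(z)-\nabla f(z')\|^2\lesssim\int|\omega|^2\min\{1,r^2|\omega|^2\}S(\omega)\,\mathrm d\omega\lesssim r^{2\theta}\log(e/r).
\]
The grid of mesh $2^{-l}$ has $\lesssim2^{lD}$ pairs of neighbours. By a union bound, except with probability $Ce^{-\mathsf cy^2}$, the increments of $\nabla f$ between neighbours are at most $y(l+1)2^{-l\theta}$ for all $l\ge0$, and $\|\nabla f(0)\|\le y$. Summing along dyadic approximations of $z$ and $z'$ gives $\Gamma\lesssim y$.
\end{proof}

The next three lemmas describe the near-optimal sets of the prior. They rest on one observation: a perturbation of small RKHS norm changes probabilities very little, yet it can turn a near-optimum into an optimum.

\begin{lemma}\label{lem:shift}
The optimal scope is almost surely unique. Moreover, let $0<\eta\le1$ and $\|u\|_\HH\le\eta$. Let $\mathcal B\subset C^1([0,1]^D)$ be a Borel set that is invariant under adding constants. Then
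\[
\PP(f_i\in\mathcal B,\ \Delta_i\le\eta)\lesssim\PP(f_i-u\in\mathcal B,\ i^*=i)+e^{-\mathsf c/\eta^2}.
\]
\end{lemma}

\begin{proof}
Since $\chi\in\HH$, we can write $f_i=\tilde f_i+\zeta\chi$, where $\zeta$ is a nondegenerate Gaussian variable independent of $\tilde f_i$. As $\chi=1$ on the unit cube, $\mu_i$ is $\zeta$ plus an independent variable. The $\mu_i$ are thus independent and have densities, so they are almost surely distinct.

Let $v=u+3\eta\chi$. Then $\|v\|_\HH\lesssim\eta$. Also $v\ge2\eta$ on the cube, because $\sup|u|\le\|u\|_\HH$. Call the event on the left $F$ and the event on the right $F'$. Replacing $f_i$ by $f_i+v$ maps $F$ into $F'$, since it raises $\mu_i$ by at least $2\eta>\Delta_i$, and $f_i+v-u=f_i+3\eta$ on the cube. By the Cameron--Martin formula, there is a variable $\xi\sim\mathcal N(0,\|v\|_\HH^2)$ such that
\[
\PP(F')\ge\E\big[\1_Fe^{-\xi-\|v\|_\HH^2/2}\big]\ge\mathsf c\,\big(\PP(F)-\PP(\xi>1)\big).
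\]
Finally, $\PP(\xi>1)\le e^{-\mathsf c/\eta^2}$.
\end{proof}

Fix $T$, let $L=\log(emT/\delta)$, and put
\[
\mathcal G_i=\{\Delta_i\le1/L\},\qquad \bar q_i=q_i+\frac1{mT}.
\]
We will repeatedly absorb error terms using $e^{-\mathsf cL^2}\lesssim(mT)^{-l}$, which holds for each fixed $l$. Taking $u=0$ and $\mathcal B$ to be the whole space gives $\PP(\mathcal G_i)\lesssim\bar q_i$.

\begin{lemma}\label{lem:diam}
Let $\diam(c,\epsilon)$ be the sup-norm diameter of $\{x:f_i^\circ(x,c)\le\epsilon\}$. For each fixed $c$, each $\epsilon>0$ and all $r,\eta\in(0,1]$,
\begin{equation}\label{eq:diam}
\PP\big(\diam(c,\epsilon)\ge r,\ \Delta_i\le\eta\big)\lesssim\frac{q_i\epsilon}{\eta r^2}+e^{-\mathsf c/\eta^2}.
\end{equation}
Consequently, $\E[\diam(c,\epsilon)^2\1_{\mathcal G_i}]\lesssim L^2\bar q_i\epsilon$ for $\epsilon\ge1/T$.
\end{lemma}

\begin{proof}
Fix a coordinate $j$. Let $\mathcal B$ consist of the functions that have two $\epsilon$-optimal actions at $c$ whose $j$-th coordinates differ by at least $r$. Let $u_t=tx_j\chi$ for $t\in(8\epsilon/r)\mathbb Z\cap[0,\mathsf c\eta]$, with $\mathsf c$ so small that $\|u_t\|_\HH\le\eta$. There are at least $\mathsf c\eta r/(8\epsilon)$ values of $t$.

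Take two such values $t<t'$. Let $x$ and $x'$ be $\epsilon$-optimal at $c$ for $f-u_t$ and $f-u_{t'}$ respectively. Adding the two near-optimality inequalities gives $(t'-t)(x'_j-x_j)\le2\epsilon$, so $x'_j\le x_j+r/4$. If $f-u_{t'}\in\mathcal B$, the smallest $j$-th coordinate of an $\epsilon$-optimal action is therefore lower for $t'$ than for $t$ by at least $3r/4$. Hence, for any $f$, at most $3/r$ values of $t$ satisfy $f-u_t\in\mathcal B$. Averaging Lemma~\ref{lem:shift} over $t$ and summing over $j$ proves \eqref{eq:diam}.

For the second claim, take $\eta=1/L$ and integrate \eqref{eq:diam} against $2r\,\mathrm dr$ over $\sqrt\epsilon\le r\le1$. The range $r<\sqrt\epsilon$ contributes at most $\epsilon\,\PP(\mathcal G_i)$.
\end{proof}

For $h\in\{1,\frac12,\frac14,\dots\}$, divide $[0,1]^D$ into closed cubic cells of side $h$. Call a cell $\epsilon$-\emph{active} if it contains a point where $f_i^\circ\le\epsilon$. Let $N(h,\epsilon)$ be the number of such cells.

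\begin{lemma}\label{lem:cells}
If $h\ge1/T$ and $\epsilon\le C_0Lh^\nu$, then $\E[N(h,\epsilon)\1_{\mathcal G_i}]\lesssim L^{3d}\bar q_ih^{-p}$. The constant may also depend on $C_0$.
\end{lemma}

\begin{proof}
The event $\Gamma>L$ contributes $\lesssim h^{-D}e^{-\mathsf cL^2}\lesssim\bar q_i$. The same bound covers the error terms of Lemma~\ref{lem:shift} with $\eta=1/L$, summed over all cells. On $\{\Gamma\le L\}$ we have
\begin{equation}\label{eq:holder}
\|\nabla f(z)-\nabla f(z')\|\lesssim L^2(\|z-z'\|\vee h)^\theta .
\end{equation}
Fix a cell $Q$ with centre $z_Q=(x_Q,c_Q)$. Suppose that $\Gamma\le L$ and that $f^\circ(x,c)\le\epsilon$ for some $(x,c)\in Q$.

\emph{Case $\nu\ge2$.} Let $G$ be the set of action coordinates $j$ for which $Q$ touches neither $\{x_j=0\}$ nor $\{x_j=1\}$. For $j\in G$, both $x\pm he_j$ are feasible, and \eqref{eq:holder} gives
\[
\epsilon\ge f(x\pm he_j,c)-f(x,c)\ge\pm h\,\partial_jf(z_Q)-CL^2h^2 .
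\]
So $f$ belongs to $\mathcal B=\{g:|\partial_jg(z_Q)|\le\tau\text{ for all }j\in G\}$, where $\tau=CL^2h$.

Consider the shifts $u_t=\chi\sum_{j\in G}t_jx_j$ with $t_j\in3\tau\mathbb Z\cap[0,\mathsf c/L]$. They have norm at most $1/L$, and there are $\gtrsim(L^3h)^{-|G|}$ of them. The events $\{f-u_t\in\mathcal B\}$ are disjoint. Averaging Lemma~\ref{lem:shift} over $t$ gives
\[
\PP(f\in\mathcal B,\ \mathcal G_i)\lesssim q_i(L^3h)^{|G|}+e^{-\mathsf cL^2}.
\]
At most $2^dh^{-|G|-p}$ cells share a given set $G$. Summing over cells proves the claim.

\emph{Case $1<\nu<2$.} For any action $x'$, we have $f(x',c)-f(x,c)\le\epsilon$. Integrate \eqref{eq:holder} along the segment from $c$ to $c_Q$ to get
\begin{equation}\label{eq:mixed}
f(x',c_Q)-f(x,c_Q)\le C_1L^2h\,(\|x'-x_Q\|\vee h)^{\nu-1}.
\end{equation}
For $K\ge1$, let $r_l=2^lKh$ and define the deterministic function
\[
u=2C_1L^2h\sum_{l\ge0:\ r_l\le1}(4r_l)^{\nu-1}\chi\big((\cdot-z_Q)/r_l\big).
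\]
By Lemma~\ref{lem:matern}(a), $\|u\|_\HH\lesssim L^2h\sum_lr_l^{-1}\lesssim L^2/K$. Choose $K=CL^3$ so that $\|u\|_\HH\le1/L$.

If $\|x'-x_Q\|\ge2Kh$, pick $l$ with $2r_l\le\|x'-x_Q\|<4r_l$. Every bump in $u$ is at its maximum at $(x,c_Q)$, and the $l$-th bump vanishes at $(x',c_Q)$. Thus $u(x,c_Q)-u(x',c_Q)$ exceeds the right side of \eqref{eq:mixed}. It follows that $f$ belongs to the set $\mathcal B$ of functions $g$ for which all maximisers of $(g+u)(\cdot,c_Q)$ lie within $2Kh$ of $x_Q$.

The event $\{f-u\in\mathcal B\}$ says that all maximisers of $f(\cdot,c_Q)$ lie within $2Kh$ of $x_Q$. For each of the $h^{-p}$ values of $c_Q$, it holds for at most $(4K+1)^d$ cells. Summing Lemma~\ref{lem:shift} over cells proves the claim.
\end{proof}

\begin{lemma}\label{lem:potential}
On $\mathcal E$, every $J\subset[T]$ and every finite-dimensional subspace $E\subset\HH$ satisfy
\[
\sum_{n\in J}w_n^2\lesssim L^2\Big(L\dim E+\sum_{n\in J}\dist(v_n,E)^2\Big).
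\]
Moreover, $\gamma(n)\lesssim Ln^{D/(2\nu+D)}$ for $n\le T$.
\end{lemma}

\begin{proof}
For $n\in J$, put $t_n=\langle v_n,(\mathbf I+\sum_{\ell\in J,\,\ell<n}v_\ell\otimes v_\ell)^{-1}v_n\rangle\le4$. By \eqref{eq:w}, Lemma~\ref{lem:event}(v) and $\beta(T)\lesssim L$, we have $w_n^2\lesssim L^2t_n$. The determinant formula for rank-one updates gives
\[
\sum_{n\in J}t_n\le3\sum_{n\in J}\log(1+t_n)=3\log\det\Big(\mathbf I+\sum_{n\in J}v_n\otimes v_n\Big).
\]
Apply Hadamard's inequality in an orthonormal basis that extends one of $E$. The log-determinant is then at most $\dim E\cdot\log(1+4T)+\sum_{n\in J}\dist(v_n,E)^2$. This proves the first claim.

For the second, apply the same determinant bound to the vectors $\phi(z_\ell)/\sigma$. Let $E$ be spanned by the coefficients of the polynomials of Lemma~\ref{lem:matern}(b) at all cell centres. This gives $\gamma(n)\lesssim Lh^{-D}+nh^{2\nu}$. Take $h\asymp n^{-1/(2\nu+D)}$.
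\end{proof}

\begin{proposition}\label{pr:width}
For every scope, $\E[V_i(T)\1_{\mathcal E\cap\mathcal G_i}]\lesssim L^{3d_i+4}\,\bar q_i\,T^{\alpha_i}$.
\end{proposition}

\begin{proof}
Let $h_*$ be the smallest power of $1/2$ that is at least $T^{-1/(2s+p)}$, and let $\epsilon_*=h_*^s$. Then
\[
h_*,\epsilon_*\ge T^{-1/2},\qquad T\epsilon_*\lesssim T^\alpha,\qquad h_*^{-p}/\epsilon_*\le T^\alpha .
\]
The term $2\beta(T)\sqrt T$ and the plays with $w_n\le\epsilon_*\vee n^{-2}$ contribute $\lesssim LT^\alpha$ to $V(T)$. This is acceptable because $\PP(\mathcal G_i)\lesssim\bar q_i$. By \eqref{eq:w}, the remaining plays fall into $O(L)$ classes
\[
J_\epsilon=\{n\le T:\ \epsilon<w_n\le2\epsilon,\ w_n>n^{-2}\},\qquad \epsilon=2^l\epsilon_*\lesssim\sqrt L,\quad l\ge0 .
\]
It suffices to show, for each class, that
\begin{equation}\label{eq:goal}
\E\big[\epsilon|J_\epsilon|\1_{\mathcal E\cap\mathcal G_i}\big]\lesssim L^{3d+3}\bar q_iT^\alpha .
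\end{equation}

Work on $\mathcal E$. For $n\in J_\epsilon$, Lemma~\ref{lem:event}(ii) shows that both $a_n$ and $b_n$ are $6\epsilon$-optimal at $c_n$. For a dyadic $h$, let $E$ be spanned by the coefficients of the polynomials of Lemma~\ref{lem:matern}(b) at the centres of the $6\epsilon$-active cells. Then $\dim E\lesssim N(h,6\epsilon)$, and
\[
\dist(v_n,E)\lesssim h^{\nu-1}\min\{h,\|a_n-b_n\|\}\qquad(n\in J_\epsilon).
\]
Indeed, if $\|a_n-b_n\|\le h$, use one polynomial at both points and the bound on first derivatives. Otherwise approximate each of the two features in its own cell. Lemma~\ref{lem:potential} now gives
\begin{equation}\label{eq:key}
\epsilon^2|J_\epsilon|\le C_2L^2\Big(LN(h,6\epsilon)+h^{2\nu-2}\sum_{n\in J_\epsilon}\min\{h,\|a_n-b_n\|\}^2\Big).
\end{equation}

\emph{Large widths: $\epsilon^2\ge2C_2L^2h_*^{2\nu}$.} Let $h\in[h_*,1]$ be the largest dyadic number with $2C_2L^2h^{2\nu}\le\epsilon^2$. Then $\epsilon\lesssim Lh^\nu$. This follows from maximality if $h<1$, and from $\epsilon\lesssim\sqrt L$ if $h=1$. The sum in \eqref{eq:key} contributes at most half of the left side, so $\epsilon|J_\epsilon|\lesssim L^3N(h,6\epsilon)/\epsilon$. Lemma~\ref{lem:cells} and $h^{-p}/\epsilon\le h_*^{-p}/\epsilon_*$ give \eqref{eq:goal}.

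\emph{Small widths: $\epsilon^2<2C_2L^2h_*^{2\nu}$.} If $s=\nu$, then $\epsilon|J_\epsilon|\lesssim LT\epsilon_*$, and \eqref{eq:goal} follows. Otherwise $h_*^{2\nu-2}=\epsilon_*$, and \eqref{eq:key} with $h=h_*$ gives
\[
\epsilon|J_\epsilon|\lesssim\frac{L^3N(h_*,6\epsilon)}{\epsilon}+\frac{L^2\epsilon_*}{\epsilon}\sum_{n\le T}\diam(c_n,6\epsilon)^2 .
\]
Lemma~\ref{lem:cells} handles the first term as before. The contexts are independent of $\boldsymbol f$, so Lemma~\ref{lem:diam} bounds the expectation of the second term on $\mathcal G_i$ by $CL^4\bar q_iT\epsilon_*$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Here $D=\max_iD_i$. On $\mathcal E$, Lemmas~\ref{lem:event}(iv) and \ref{lem:potential} give $V_i(n)\lesssim Ln^{(\nu_i+D_i)/(2\nu_i+D_i)}$ for $n\le T$. For $i\ne i^*$, the inequality $n_i\Delta_i\le V_i(n_i)$ then yields $n_i\lesssim(L/\Delta_i)^{2+D_i/\nu_i}$. Hence
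\begin{equation}\label{eq:subopt}
V_i(n_i)\lesssim L\,(L/\Delta_i)^{1+D_i/\nu_i}.
\end{equation}

(a) Outside $\mathcal G_i$, the right side of \eqref{eq:subopt} is at most $L^{2D+3}$. So Lemma~\ref{lem:scope} gives, on $\mathcal E$,
\[
R_T\lesssim mL^{2D+3}+\|\boldsymbol\Delta\|_1+\sum_iV_i(T)\1_{\mathcal G_i}.
\]
Let $Z=\max_i\sup|f_i|$, with the suprema taken over the unit cubes. Lemma~\ref{lem:matern}(c) and a union bound give $\E Z^2\lesssim\log(em)$. Thus $\E\|\boldsymbol\Delta\|_1\le2m\E Z\lesssim mL$. By Cauchy--Schwarz,
\[
\E[R_T\1_{\mathcal E^c}]\le2T\sqrt{\delta\,\E Z^2}\lesssim L .
\]
Apply Proposition~\ref{pr:width}, and use $\sum_i\bar q_iT^{\alpha_i}\le1+\sum_iq_iT^{\alpha_i}$.

(b) We have $\{i^*=i\}\subset\mathcal G_i$ and $\sum_i\bar q_i\le2$. Proposition~\ref{pr:width} therefore gives
\[
\E\big[V_{i^*}(T)\,T^{-\alpha_{i^*}}\1_{\mathcal E}\big]\lesssim L^{3D+4}.
\]
Apply Markov's inequality at $T=2^l$, $l\ge0$, with failure probability $\delta/(2(l+1)^2)$. Since $V_{i^*}$ is nondecreasing, with probability at least $1-2\delta$ the event $\mathcal E$ holds and $V_{i^*}(T)\lesssim\delta^{-1}L^{3D+6}T^{\alpha_{i^*}}$ for all $T$. Combine this with \eqref{eq:subopt} and Lemma~\ref{lem:scope}. \qed

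\subsection{Proof of Theorem~\ref{th:lower}}

We show that an algorithm with small regret would often query points where a derivative of $f=f_i$ is far smaller than its posterior standard deviation. Gaussian anti-concentration rules this out. In this subsection, $z_t=(x_t,c_t)$ is the query of round $t$, and
\[
L=\log T,\qquad h=T^{-1/(2s+p)},\qquad \mathsf b=5+4/\theta .
\]
We will use the identities
\[
Th^s=T^\alpha,\qquad Th^p=h^{-2s},\qquad \frac{s\theta}{1+\theta}=\nu-1,\qquad \frac{(\mathsf b-1)\theta}{1+\theta}=4 .
\]

\paragraph{The event $\mathcal I_i$ has positive probability.}
Choose $B>0$ such that, with positive probability, all the reward functions are bounded by $B$ in absolute value. Add to $f_i$ a smooth compactly supported function which, for all contexts, equals $3B$ at the centre of the action cube and $0$ at its vertices. This maps the event just described into $\mathcal I_i$. Shifts by elements of $\HH$ preserve null sets, so $\PP(\mathcal I_i)>0$.

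\paragraph{Regular contexts.}
For $0<\lambda<1/2$, call $c$ $\lambda$-\emph{regular} if there is a coordinate $j$ with the following property. Every $x$ with $f^\circ(x,c)\le\lambda$ has $x_j\in[\lambda,1-\lambda]$ and, when $\nu>2$, also $|\partial_j^2f(x,c)|\ge\lambda$. Recall that the paths are $C^2$ when $\nu>2$.

Apply \eqref{eq:diam} with $r=K\sqrt\epsilon$ and $\eta=1/K$, where $K\ge1$. For small $\epsilon$ it gives
\[
\PP\big(\diam(c,\epsilon)\ge K\sqrt\epsilon,\ i^*=i\big)\lesssim1/K .
\]
By Fatou's lemma and Fubini's theorem, almost surely on $\{i^*=i\}$,
\[
\liminf_{\epsilon\downarrow0}\diam(c,\epsilon)/\sqrt\epsilon<\infty\quad\text{for $P_i$-almost every }c .
\]
For such a context the maximiser $x^*$ is unique. If it is not a vertex, pick $j$ with $0<x_j^*<1$. When $\nu>2$ we must have $\partial_j^2f(x^*,c)\ne0$, since otherwise $f^\circ(x^*+re_j,c)=o(r^2)$ and the lower limit is infinite. By continuity and compactness, $c$ is $\lambda$-regular for all small $\lambda$.

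Let $\mathcal I_{i,\lambda}$ be the event that the $\lambda$-regular contexts have $P_i$-measure at least $\lambda$, that $\Gamma\le1/\lambda$, and that $\Delta_{i'}\ge\lambda$ for all $i'\ne i$. We have shown that $\PP(\mathcal I_i\setminus\mathcal I_{i,\lambda})\to0$ as $\lambda\downarrow0$. It therefore suffices to prove the theorem with $\mathcal I_{i,\lambda}$ in place of $\mathcal I_i$. From now on, constants may depend on $\lambda$ and on the model, but not on the algorithm.

On $\mathcal I_{i,\lambda}$, let $z$ have $x_j\in[\lambda/2,1-\lambda/2]$. Comparing $z$ with $z\pm re_j$ for $r\le\lambda/2$ gives $r|\partial_jf(z)|\le f^\circ(z)+Cr^{1+\theta}\log(e/r)$. Since $f^\circ\le D/\lambda$, we may take $r=\mathsf c\,(f^\circ(z)+1/T)^{1/(1+\theta)}$. This yields
\begin{equation}\label{eq:gradgap}
|\partial_jf(z)|\lesssim L\,\big(f^\circ(z)+1/T\big)^{\theta/(1+\theta)}.
\end{equation}

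\paragraph{Events of probability tending to one.}
Put $\hat r_t=\Delta_{i_t}+f_{i_t}^\circ(z_t)\ge0$ and $\hat R_T=\sum_{t\le T}\hat r_t$. Each of the following statements fails on $\mathcal I_{i,\lambda}$ with probability $o(1)$, uniformly over algorithms.

\begin{enumerate}
\item[(E1)] \emph{If $R_T\le T^\alpha L^{-\mathsf b-1}$, then $\hat R_T\le T^\alpha L^{-\mathsf b}$.}

Indeed, $R_t-R_{t-1}=\E[\hat r_t\mid\boldsymbol f,\mathcal D^{t-1}]$, so $\E\sum_t\hat r_t\1\{R_t\le y\}\le y$ for every $y>0$. Apply Markov's inequality.

\item[(E2)] \emph{Every ball of radius $2h$ contains $\lesssim h^{-2s}$ of the first $T$ contexts of scope $i$. At least $\lambda T/4$ of its first $\lceil T/2\rceil$ contexts are $\lambda$-regular.}

The first part follows from the density bound, Chernoff's inequality and a union bound over a grid of mesh $h$. It is trivial if $p=0$. The second part is Hoeffding's inequality given $\boldsymbol f$.

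\item[(E3)] \emph{For a round with $i_t=i$, let $\varsigma_{t,j}>0$ be the posterior standard deviation of $\partial_jf(z_t)$ before $y_t$ is seen. At most $T/\sqrt L$ such rounds have $|\partial_jf(z_t)|\le\varsigma_{t,j}/L$ for some $j$.}

Given the history, $i_t$ and $z_t$, the derivative is Gaussian with standard deviation $\varsigma_{t,j}$. Whatever its mean, the inequality has conditional probability at most $1/L$. The expected count is thus at most $dT/L$, and Markov's inequality applies.

\item[(E4)] \emph{If $\nu>2$, let $g$ be the part of the spectral representation of $f$ with frequencies $|\omega|\le1/h$. On $[-2,3]^D$,}
\[
|\partial^\kappa(f-g)|\le Lh^{\nu-|\kappa|}\quad(|\kappa|\le2),\qquad
|\partial^\kappa g|\le Lh^{2-|\kappa|}\quad(2\le|\kappa|\le k_0+1).
\]
To see this, divide each field by the stated power of $h$, and fix $0<\vartheta<\min\{1,\nu-2\}$. Integration against $S$ shows that the resulting field has variance $\lesssim1$, and that its increments at distance $r$ have variance $\lesssim(r/h)^{2\vartheta}$. For $g$ this uses $\int|\omega|^4S<\infty$. Dudley's entropy bound gives an expected supremum $O(\sqrt L)$, and Markov's inequality concludes.
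\end{enumerate}

Suppose that $\mathcal I_{i,\lambda}$ and (E1)--(E4) hold and that $R_T\le T^\alpha L^{-\mathsf b-1}$. Then $\hat R_T\le Th^sL^{-\mathsf b}$. We derive a contradiction for all $T$ beyond a deterministic threshold.

\paragraph{A typical round.}
At most $\hat R_T/\lambda=o(T)$ rounds use a scope other than $i$. By (E2), at least $\lambda T/4$ rounds therefore use scope $i$ with a regular context. At most $T/L$ of these have $f^\circ(z_t)>h^sL^{1-\mathsf b}$.

Let $\mathcal P_t=\{\ell<t:i_\ell=i,\ \|c_\ell-c_t\|\le2h\}$. By (E2), $|\mathcal P_t|\lesssim h^{-2s}$ and
\[
\sum_{t:\,i_t=i}\ \sum_{\ell\in\mathcal P_t}f^\circ(z_\ell)\lesssim h^{-2s}\hat R_T\le Th^{-s}L^{-\mathsf b}.
\]
So the inner sum exceeds $h^{-s}$ in only $o(T)$ rounds. Together with (E3), this leaves a round $t$ of scope $i$ whose context is regular, with associated coordinate $j$, and for which
\begin{equation}\label{eq:typical}
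f^\circ(z_t)\le h^sL^{1-\mathsf b},\qquad
\sum_{\ell\in\mathcal P_t}f^\circ(z_\ell)\le h^{-s},\qquad
|\partial_jf(z_t)|>\varsigma_{t,j}/L .
\end{equation}
For large $T$, regularity gives $x_{t,j}\in[\lambda,1-\lambda]$, and we have $1/T\le h^sL^{1-\mathsf b}$. Hence \eqref{eq:gradgap} yields
\begin{equation}\label{eq:small}
|\partial_jf(z_t)|\lesssim L^{-3}h^{\nu-1}.
\end{equation}

\paragraph{The slope is still uncertain.}
Let $A=\sigma^2\mathbf I+\sum_{\ell<t:\,i_\ell=i}\phi(z_\ell)\otimes\phi(z_\ell)$. Then $\varsigma_{t,j}^2=\sigma^2\langle\partial_j\phi(z_t),A^{-1}\partial_j\phi(z_t)\rangle$. By Cauchy--Schwarz, every $u\in\HH$ satisfies
\begin{equation}\label{eq:variational}
(\partial_ju(z_t))^2\le\varsigma_{t,j}^2\Big(\|u\|_\HH^2+\sigma^{-2}\sum_{\ell<t:\,i_\ell=i}u(z_\ell)^2\Big).
\end{equation}
This inequality holds pathwise for all $u$, so $u$ may depend on $f$. We choose $u$ supported within distance $2h$ of $z_t$. Only the indices in $\mathcal P_t$ then contribute to the sum.

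If $\nu\le2$, take $u(z)=\chi((z-z_t)/h)\,(x_j-x_{t,j})$. Then $\partial_ju(z_t)=1$, and $\|u\|_\HH\lesssim h^{1-\nu}$ by Lemma~\ref{lem:matern}(a). The sum in \eqref{eq:variational} is $\lesssim h^2|\mathcal P_t|\lesssim h^{2-2\nu}$.

If $\nu>2$, take $u(z)=\chi((z-z_t)/h)\,\partial_jg(z)$, which nearly vanishes on the graph of the optimal policy. Regularity and (E4) give, for large $T$,
\[
|\partial_ju(z_t)|=|\partial_j^2g(z_t)|\ge\lambda-Lh^{\nu-2}\ge\lambda/2 .
\]
By \eqref{eq:small} and (E4), $|\partial_jg(z_t)|\lesssim Lh$. Using (E4) again, the function $y\mapsto\partial_jg(z_t+hy)$ and its derivatives up to order $k_0$ are $\lesssim Lh$ on $[-2,2]^D$. Thus $\|u\|_\HH\lesssim Lh^{1-\nu}$ by Lemma~\ref{lem:matern}(a).

Once $2h\le\lambda/2$, the bound \eqref{eq:gradgap}, here with $\theta=1$, applies to every earlier query in the support of $u$. With (E4) it gives $u(z_\ell)^2\lesssim L^2(f^\circ(z_\ell)+h^s)$. By \eqref{eq:typical} and $|\mathcal P_t|\lesssim h^{-2s}$, the sum in \eqref{eq:variational} is $\lesssim L^2h^{-s}=L^2h^{2-2\nu}$.

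In both cases, \eqref{eq:variational} gives $\varsigma_{t,j}\gtrsim h^{\nu-1}/L$. Then \eqref{eq:typical} gives $|\partial_jf(z_t)|\gtrsim L^{-2}h^{\nu-1}$, which contradicts \eqref{eq:small} for large $T$. Since $\mathsf b+1=6+4/\theta$, the theorem follows. \qed

\section{Additional theoretical results}

\subsection{General kernels}

\begin{proposition}\label{pr:general}
Let Assumption~\ref{as:general} hold and let $\mathsf A\ge\mathsf A_0$. With probability at least $1-\delta$, Contrast-UCB satisfies, for all $T$,
\begin{align*}
R_T&\le C_\sigma\sqrt{mT}\Big(\sqrt{\bar\beta_T\bar\gamma_T}+\bar\beta_T\Big)+\|\boldsymbol\Delta\|_1,\\
R_T&\le C_\sigma\Big\{B_T\sqrt{|I^*|T}+B_T^2\sum_{i\notin I^*}\frac1{\Delta_i}+m\bar\beta_T\Big\}+\|\boldsymbol\Delta\|_1,
\end{align*}
where $B_T=\sqrt{\bar\beta_T\gamma_T}+\bar\beta_T$.
\end{proposition}

These have the order of the two bounds of \cite[Theorem~1]{source} under the tuning \eqref{eq:beta}.\footnote{That theorem is stated with $\bar\gamma_T$ in the first term of the second bound. The final display in the proof of its Proposition~1 has $\gamma_T$, as here.}

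\begin{proof}
For the first bound, insert Lemma~\ref{lem:event}(iv) into Lemma~\ref{lem:scope}. Then use Cauchy--Schwarz, $\sum_in_i\le T$ and $\min\{m,T\}\le\sqrt{mT}$. For the second, $n_i\Delta_i\le V_i(n_i)\le C_\sigma B_T\sqrt{n_i}$ implies $V_i(n_i)\le C_\sigma^2B_T^2/\Delta_i$ for $i\notin I^*$. Apply Cauchy--Schwarz to the scopes in $I^*$.
\end{proof}

\subsection{An improved bound for CoCa-BO}

At the $n$-th play of a scope, CoCa-BO \cite[Algorithm~2]{source} maximises the posterior mean plus $\sqrt{\beta_i(n)}$ posterior standard deviations. Let $\mathrm{UCB}_n$ be the maximal value. The scope index is $\frac1n\sum_{\ell\le n}\mathrm{UCB}_\ell+\rho_i(n)/\sqrt n$.

\begin{proposition}\label{pr:coca}
Let $\rho_i=\beta_i$ be given by \eqref{eq:beta}. Then Theorem~\ref{th:upper} holds for CoCa-BO with $\alpha_i$ replaced by $(\nu_i+p_i)/(2\nu_i+p_i)$.
\end{proposition}

\begin{proof}
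Redefine $v_n=\phi(z_n)$, and define $w_n$ by \eqref{eq:w}. The net argument of Lemma~\ref{lem:event}(ii), applied to values instead of differences, gives
\[
f^*(c_n)-n^{-2}\le\mathrm{UCB}_n\le f(z_n)+2w_n .
\]
In particular, $f^\circ(z_n)\le2w_n+n^{-2}$. Parts (i) and (iii) of that lemma are unchanged. Part (iv) holds because $w_n^2=\beta(n)\xi_n$, and part (v) is immediate from the definition of $A_n$. The display and (iii) give the two bounds on the index used in Lemma~\ref{lem:scope}. So Lemmas~\ref{lem:scope} and \ref{lem:potential} remain valid.

In Proposition~\ref{pr:width}, take $s=\nu$. Now $\dist(v_n,E)\lesssim h^\nu$, so \eqref{eq:key} holds with $h$ in place of the minimum. Nothing more is used there when $s=\nu$. The deduction of Theorem~\ref{th:upper} is unchanged.
\end{proof}

\subsection{On the dependence on the number of scopes}

\begin{proposition}\label{pr:m}
Let Assumptions~\ref{as:general} and \ref{as:matern} hold, with one fixed kernel and one fixed context law shared by all scopes. For infinitely many $T$, every algorithm facing $m=2T$ scopes has $\E[R_T]\ge m/(2\log_2^2m)$.
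\end{proposition}

\begin{proof}
Let $M_n$ be the expected maximum of $n$ independent copies of $\mu_1$. It is finite. It tends to infinity, because $\mu_1$ has an independent Gaussian summand (see the proof of Lemma~\ref{lem:shift}). Since $\sum_ll^{-2}<\infty$, we have $M_{2T}-M_T\ge l^{-2}$ for infinitely many $T=2^l$.

List the scopes in order of first use, with unused scopes last. The history carries no information about an unused scope, so the reward functions in this list are still i.i.d. Only the first $T$ of them can be played, whence $\E\mu_{i_t}\le M_T$. Therefore $\E[R_T]\ge\sum_t\E\Delta_{i_t}\ge T(M_{2T}-M_T)$.
\end{proof}

\end{document}
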